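# Tight Limits of Polynomial-Time Energy-Efficient Relay Precoding for Cooperative MIMO-AF Systems with Nearly Isotropic Channels

Claude

*Autonomous unpublished manuscript*

**Abstract**—Energy-efficient precoding for multiple-input multiple-output (MIMO) amplify-and-forward (AF) relaying with a direct link has been approached through numerical searches and singular-vector structures. This paper determines, up to constant factors, how far such relay designs can be improved on nearly isotropic channels. We fix the source precoder and any positive nominal gains for the three links. We consider square channels whose eigenmode gains are within a factor $1\pm\eta$ of nominal, with $\eta$ small and a relay power budget at most proportional to the number of antennas. The low-complexity relay precoder of Héliot and Tafazolli then has a worst-case relative loss of order $\eta^2$. We give a polynomial-time precoder whose loss is $O(\eta^3)$, and prove that guaranteeing a loss of $c\eta^3$ is NP-hard for some $c>0$. Joint source and relay precoding is also NP-hard to approximate within some constant factor, already on such channels with a sufficiently strong direct link. Thus neither problem has a polynomial-time approximation scheme unless P = NP. All results hold both for energy per bit and for rate.

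**Index Terms**—Energy efficiency, precoding, MIMO, amplify-and-forward, direct link, hardness of approximation.

## I. INTRODUCTION

Relays can lower the energy that a wireless system spends per bit, provided that their precoders are matched to the channels. For a MIMO-AF system without a direct link, this matching is well understood. Singular value decompositions reduce it to a scalar power allocation, whether the criterion is rate [2], [3] or energy efficiency (EE) [4], [5].

The cooperative case, where the destination also hears the source, was left open by Tang and Hua [2]. Héliot and Tafazolli [1] addressed its EE version by alternating between the source and the relay. For the relay step, they proposed a numerical search, presented as globally optimal, and a closed-form precoder $G^+$ that came within 4% of it in their simulations. Taricco [6, Th. 1] later stated that the same structure maximizes the rate for a white source.

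To our knowledge, no hardness result has been published for this single-user problem. Related NP-hardness statements concern interference between users [7], [8] or general quadratic objectives on matrix manifolds [9].

In this paper, we measure the spread of the channel eigenvalues by a small parameter $\eta$ and prove the following.

- The worst-case loss of $G^+$ is of order $\eta^2$. A relay that merely scales its input also loses $O(\eta^2)$ (Proposition 4).
- A different eigenbasis reduces the loss to $O(\eta^3)$ in polynomial time (Proposition 5).
- **Unless P = NP, no polynomial-time method improves on the order $\eta^3$**, whatever the three nominal link gains (Corollary 1). This is our main result.
- The joint design is also hard to approximate when the direct link is strong enough (Corollary 2).

The lower bound identifies the third-order term of the rate with a sum of heterogeneous quadratic forms, an objective studied in [10], and encodes independent sets in it. Linear-algebraic analogues of independent sets appear in another form in [11]. Enforcing consistency through expanders is an idea from [12]; here we use the quantum expanders of [13].

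Section II defines the problems, Section III presents the results, Section IV discusses their scope, and Section V concludes. The longer proofs are in the Appendix.

*Notation:* $|\cdot|$, $\operatorname{tr}$ and $\cdot^\dagger$ denote determinant, trace and conjugate transpose. $\|\cdot\|$ is the Euclidean or spectral norm, and $\|\cdot\|_F$ is the Frobenius norm. For matrices, $O(\cdot)$ refers to the spectral norm. $[\cdot]_+$ is the positive part, and $\alpha(\mathcal G)$ is the independence number of a graph $\mathcal G$.

## II. COOPERATIVE MIMO-AF FRAMEWORK

### A. System Model

We use the two-phase model of [1], with $n$ antennas per node, unit noise variances, unit bandwidth, and rates in nats. The source–destination, source–relay and relay–destination channels are $H_0$, $H_1$ and $H_2$. The source precoder $R$ and the relay precoder $G$ are arbitrary complex $n\times n$ matrices (cf. [1, eqs. (27), (38)]). With $K=H_2G$, the rate is

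$$R_\Sigma(R,G)=R_0(R)+\ln|I+K\Upsilon(R)K^\dagger|-\ln|I+KK^\dagger|,\tag{1}$$

where

$$R_0(R)=\ln|I+H_0RR^\dagger H_0^\dagger|,\qquad \Upsilon(R)=I+H_1R(I+R^\dagger H_0^\dagger H_0R)^{-1}R^\dagger H_1^\dagger .$$

In terms of the contraction $K_0=(I+KK^\dagger)^{-1/2}K$,

$$R_\Sigma(R,G)=R_0(R)+\ln|I+K_0(\Upsilon(R)-I)K_0^\dagger|.\tag{2}$$

The transmit powers are $P_{\rm SN}=\operatorname{tr}(RR^\dagger)$ and $P_{\rm RN}=\operatorname{tr}(G(I+H_1RR^\dagger H_1^\dagger)G^\dagger)$. Up to a factor $\ln2$, the energy per bit is

$$E_b=\frac{P_c+\Delta_{\rm SN}P_{\rm SN}+\Delta_{\rm RN}P_{\rm RN}}{R_\Sigma},$$

where $P_c,\Delta_{\rm SN},\Delta_{\rm RN}>0$ are part of the instance.

### B. Design Problems and Channel Class

The *joint problem* asks for $(R,G)$ minimizing $E_b$ (EE version) or maximizing $R_\Sigma$ (rate version), subject to $P_{\rm SN}\le n$ and $P_{\rm RN}\le P^{\max}$. The *relay problem* fixes $R=I$. Any other fixed $R$ can be absorbed into $H_0$ and $H_1$.

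The *loss* of a feasible solution is $E_b/E_b^\star-1$ or $R_\Sigma^\star/R_\Sigma-1$, where the star marks the optimum. Every statement about losses applies to both versions. Algorithms receive rational data.

Fix positive rational gains $\rho_0,\rho_1,\rho_2$. The class $\mathcal C(\eta)$ consists of the instances, of any size $n$, with $0<P^{\max}\le2n$ and

$$(1-\eta)\rho_jI\preceq H_j^\dagger H_j\preceq(1+\eta)\rho_jI,\qquad j=0,1,2.$$

Throughout, $\eta$ is below a sufficiently small threshold. This threshold and the constants in $O$, $\Omega$ and $\Theta$ depend only on $\rho_1$, $\rho_2$ and $\min\{\rho_0,1\}$. In particular, they are uniform in $n$ and in $\rho_0\ge1$. A subscript $\rho$ permits further dependence on $\rho_0$. By (2), every $G$ satisfies

$$R_\Sigma(I,G)=\Theta_\rho(n).\tag{3}$$

## III. LIMITS OF SOURCE AND RELAY PRECODING

We first put the relay problem in a convenient form. With $\Upsilon=\Upsilon(I)$, let

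$$B=(I+H_1H_1^\dagger)^{-1},\qquad S=B^{1/2}(\Upsilon-I)B^{1/2},\qquad A=B+S.$$

Their nominal values are $b=1/(1+\rho_1)$, $s=(1-b)/(1+\rho_0)$ and $a=b+s\le1$. On $\mathcal C(\eta)$,

$$B=bI+O(\eta),\qquad S=s(I+O(\eta)).\tag{4}$$

Conversely, for small $h$, any Hermitian $B=bI+O(h)$ and $S=s(I+O(h))$ arise from the channels

$$H_1=(B^{-1}-I)^{1/2},\qquad H_0=\big[(I-B)^{1/2}S^{-1}(I-B)^{1/2}-I\big]^{1/2},\tag{5}$$

whose eigenvalue spread is $O(h)$. For $Z\succeq0$ and $z\ge0$, define

$$f(Z)=\ln|I+AZ|-\ln|I+BZ|,\qquad\varphi(z)=\ln\frac{1+az}{1+bz}.$$

Then $\varphi'=s/w$, where $w(z)=(1+az)(1+bz)$. Both $\varphi'$ and $-\varphi''$ are $\Theta(s)$ on bounded intervals. Finally, write $H_2^\dagger H_2=V_2\operatorname{diag}(\theta_i)V_2^\dagger$ with $\theta_1\ge\dots\ge\theta_n$.

**Proposition 1:** For a unitary $U=[u_1,\dots,u_n]$ and $z\in[0,\infty)^n$, let $Z=\sum_iz_iu_iu_i^\dagger$. The precoder

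$$G(U,z)=V_2\operatorname{diag}\big(\sqrt{z_i/\theta_i}\big)U^\dagger B^{1/2}\tag{6}$$

has rate $R_0(I)+f(Z)$ and power $\sum_iz_i/\theta_i$. Every $G$ can be replaced by a precoder of this form, with $z_1\ge\dots\ge z_n$, that has the same rate and no greater power. Moreover, $f$ is concave.

*Proof:* For any $G$, put $F=H_2GB^{-1/2}$. Then (1) equals $R_0(I)+f(F^\dagger F)$, and

$$P_{\rm RN}=\operatorname{tr}\big((H_2H_2^\dagger)^{-1}FF^\dagger\big).\tag{7}$$

The trace inequality for Hermitian matrices [15] bounds (7) below by $\sum_iz_i/\theta_i$, where the $z_i$ are the decreasing eigenvalues of $F^\dagger F$. Substituting (6) gives the stated rate and power.

The second derivative of $f$ in a Hermitian direction $Y$ is $\operatorname{tr}(N_BYN_BY)-\operatorname{tr}(N_AYN_AY)$, where $N_A=(A^{-1}+Z)^{-1}$ and $N_B=(B^{-1}+Z)^{-1}$. It is nonpositive because $N_A\succeq N_B\succ0$. ∎

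The gradient of $f$ is

$$\nabla f(Z)=N_A-N_B=(I+AZ)^{-1}S(I+ZB)^{-1}.\tag{8}$$

The next two propositions locate the optimum and expand $f$ around it.

**Proposition 2:** Consider channels of $\mathcal C(\eta)$, and suppose that for some $\lambda\ge0$ and all $i$,

$$u_i^\dagger\nabla f(Z)u_i\le\lambda/\theta_i,\quad\text{with equality if }z_i>0.\tag{9}$$

Let $\bar z\in[0,3\rho_2]$ either equal one of the $z_i$ or satisfy $\lambda=\rho_2\varphi'(\bar z)$. Then $z_i=\bar z+O(\eta)$ for all $i$. The proof is in Appendix A.

For $z_0\in[0,3\rho_2]$, put $\beta=b/(1+bz_0)$ and $\sigma=\varphi'(z_0)$. Define Hermitian matrices $X_1,X_2$ by

$$N=(B^{-1}+z_0I)^{-1}=\beta I+X_1,\qquad D=\nabla f(z_0I)=\sigma(I+X_2).\tag{10}$$

By (4) and (8), both are $O(\eta)$.

**Proposition 3:** On $\mathcal C(\eta)$, let $Z=z_0I+Y\succeq0$ have eigenvalues $z_i$, with $Y=O(\eta)$. Then

$$f(Z)=c_0+\sum_i\varphi(z_i)+\sigma\big[\operatorname{tr}(X_2Y)-\operatorname{tr}(X_1Y^2)\big]+O\big(sn(\eta^2\|X_2\|+\eta^4)\big),\tag{11}$$

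where $c_0=f(z_0I)-n\varphi(z_0)=O(sn\eta)$. The proof is in Appendix B.

The two traces in (11) govern what follows. The first is of order $\eta^2$, and an eigendecomposition maximizes it. The second is of order $\eta^3$, and it can compete with the first in a way that encodes a hard problem.

### A. Loss of the Existing Relay Structure

The precoder $G^+$ of [1] is the best feasible one of the form

$$G=V_2\widehat G^{1/2}U_\Upsilon^\dagger,\tag{12}$$

where $\widehat G\succeq0$ is diagonal and $U_\Upsilon$ contains the ordered eigenvectors of $\Upsilon$.

**Proposition 4:** For the relay problem on $\mathcal C(\eta)$, both $G^+$ and the best feasible multiple of the identity have loss $O_\rho(\eta^2)$. On some instance with $n=2$, the loss of $G^+$ is $\Omega_\rho(\eta^2)$. The proof is in Appendix C.

### B. A Relay Precoder with Third-Order Loss

Expansion (11) suggests whitening the relay input and using the eigenvectors of $D$ in place of those of $\Upsilon$.

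> **Algorithm 1: Gradient-aligned relay precoder**
>
> 1. For each $z_0\in\{0,\eta,2\eta,\dots\}\cap[0,3\rho_2]$:
>    - Let $U$ contain the eigenvectors of $(I+z_0A)^{-1}S(I+z_0B)^{-1}$, in decreasing order of eigenvalue.
>    - Optimize $G(U,z)$ over $z\ge0$ with $\sum_iz_i/\theta_i\le P^{\max}$, to relative accuracy $\eta^3$.
> 2. Return the best precoder found.

**Proposition 5:** For the relay problem on $\mathcal C(\eta)$, Algorithm 1 has loss $O_\rho(\eta^3)$. Its running time is polynomial in the input size and $1/\eta$.

*Proof:* By Proposition 1, the inner problem maximizes a concave function or minimizes an affine-over-concave ratio. Convex optimization, with bisection in the latter case, solves it in polynomial time [16]. The matrix factorizations need only have relative backward error $O(\eta^3)$.

Let $G(U^\star,z^\star)$ be optimal, with $z^\star$ decreasing and power $p^\star\le2n$. In either version, $z^\star$ maximizes $f$ for the basis $U^\star$ among allocations of power at most $p^\star$. The constraints are linear, so the Karush–Kuhn–Tucker conditions (9) hold. Also $z_n^\star\le\theta_1p^\star/n\le3\rho_2$. Proposition 2 therefore gives a grid point $z_0$ with

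$$z_i^\star=z_0+O(\eta)\quad\text{for all }i.\tag{13}$$

Keep $z^\star$ fixed. Up to $O(sn\eta^3)$, the only term of (11) that depends on $U$ is

$$\sigma\sum_i(z_i^\star-z_0)\,u_i^\dagger X_2u_i .$$

By the trace inequality, the basis $U$ that the algorithm chooses at $z_0$ maximizes this term. Hence $G(U,z^\star)$ has power $p^\star$, and its rate falls short of that of $G(U^\star,z^\star)$ by at most $O(sn\eta^3)$. The claim follows from (3). ∎

### C. Matching Lower Bound

We rely on two published results.

*Fact 1 ([12], [14]):* There are constants $d_0$ and $\gamma_0>0$ with the following property. Given a graph $\mathcal G$ with $m$ vertices and maximum degree at most $d_0$, and an integer $0<t<m$, it is NP-hard to distinguish $\alpha(\mathcal G)\ge t$ (YES) from $\alpha(\mathcal G)\le t-\gamma_0m$ (NO).

*Fact 2 ([13]):* For every odd $d\ge3$, there are $d\times d$ unitaries $W_1,\dots,W_8$, computable to any precision in polynomial time, such that every traceless $X$ satisfies

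$$\Big\|\tfrac18\sum_lW_lXW_l^\dagger\Big\|_F\le\tfrac{5\sqrt2}{8}\|X\|_F .$$

*1) Orthonormal Approximate Eigenvectors:* Eigenvectors of a non-normal matrix need not be orthogonal. Selecting many that are orthogonal turns out to be hard, even approximately and with only eight distinct eigenvalues.

**Proposition 6:** There is an absolute rational constant $\gamma>0$ for which the following holds. From $(\mathcal G,t)$ one can compute, in polynomial time and to any precision, an $n\times n$ matrix $L$ with $\|L\|\le\sqrt3$, together with integers $8\ge x_1\ge\dots\ge x_n\ge0$, exactly half of them nonzero. The function

$$\ell(U)=\sum_{i:\,x_i\ne0}\|u_i-x_iLu_i\|^2\tag{14}$$

vanishes at some unitary $U$ in the YES case. It is at least $\gamma n$ at every unitary $U$ in the NO case. The proof is in Appendix D.

*2) Embedding in the Channels:* Let $h$ be a small positive rational, and take $z_0=\rho_2$. We prescribe the matrices in (10) as

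$$X_1=hL^\dagger L,\qquad X_2=h^2(L+L^\dagger).\tag{15}$$

To realize them, set $B=(N^{-1}-z_0I)^{-1}$ and $A=((N+D)^{-1}-z_0I)^{-1}$. Since $\beta+\sigma=a/(1+az_0)$, we have $B=bI+O(h)$ and $A=aI+O(h)$. By (8),

$$S=A-B=(I+z_0A)D(I+z_0B)=s(I+O(h)).$$

Thus (5) defines $H_0$ and $H_1$. For the last channel, take

$$H_2=\operatorname{diag}(\sqrt{\theta_i}),\qquad\theta_i=\rho_2\frac{w(\zeta_i)}{w(\rho_2)},\qquad\zeta_i=\rho_2+hx_i .\tag{16}$$

Round each $H_j$ to a rational matrix within distance $h^4\sqrt{\rho_j}$, keeping $H_2$ diagonal and ordered. This changes $B$, $S/s$, $X_1$, $X_2$ and the $\theta_i$ by $O(h^4)$. From here on, all symbols refer to the rounded channels. Their spread is $O(h)$, so a suitable $h=\Theta(\eta)$ places them in $\mathcal C(\eta)$.

As in fractional programming [17], we attach a price to the relay power:

$$J(G)=R_\Sigma(I,G)-\lambda P_{\rm RN}(I,G),\qquad\lambda=\rho_2\varphi'(\rho_2).\tag{17}$$

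The choice (16) makes $\lambda/\theta_i=\varphi'(\zeta_i)+O(sh^4)$, so that this price steers $z_i$ towards $\zeta_i$. Put

$$\bar P=\sum_i\zeta_i/\theta_i\le2n,\qquad g=\sigma\gamma h^3n/2 .$$

**Proposition 7:** One can compute in polynomial time a rational $\bar J$, with $\bar J-R_0(I)=\Theta(sn)$, such that:

- in the YES case, some $G$ of power $\bar P$ has $J(G)\ge\bar J$;
- in the NO case, every $G$ has $J(G)\le\bar J-g$.

*Proof:* Let $z_i=\rho_2+O(h)$ for all $i$. Since $X_2=O(h^2)$, Propositions 1 and 3 give

$$J(G(U,z))=R_0(I)+c_0+\sum_i\big[\varphi(z_i)-\varphi'(\zeta_i)z_i+\sigma q_i(z_i-\rho_2)\big]+O(snh^4),\tag{18}$$

where $q_i(y)=2h^2y\operatorname{Re}(u_i^\dagger Lu_i)-hy^2\|Lu_i\|^2$. Completing the square gives

$$q_i(hx_i)=h^3\big(1-\|u_i-x_iLu_i\|^2\big),$$

which is zero if $x_i=0$. Consequently,

$$J(G(U,\zeta))=J_0-\sigma h^3\ell(U)+O(snh^4),\tag{19}$$

where

$$J_0=R_0(I)+c_0+\sum_i[\varphi(\zeta_i)-\varphi'(\zeta_i)\zeta_i]+\sigma h^3n/2.$$

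The rate is bounded and the power is coercive, so $J$ has a maximizer, which we may write as $G(U,z)$. It satisfies (9). Proposition 2 with $\bar z=\rho_2$ shows that (18) applies to it.

Put $e_i=z_i-\zeta_i$. We have $-\varphi''=\Omega(s)$, and $q_i'(y)=O(h^2)$ for $y=O(h)$. The $i$th bracket in (18) therefore exceeds its value at $\zeta_i$ by at most

$$-\Omega(s)e_i^2+O(sh^2)|e_i|\le O(sh^4).$$

It follows that

$$\max_GJ(G)\le J_0-\sigma h^3\min_U\ell(U)+O(snh^4).\tag{20}$$

For small $h$, the errors in (19) and (20) are at most $g/4$. Choose a rational $\bar J\in[J_0-g/2,\,J_0-g/4]$. Both cases now follow from Proposition 6.

Finally, $\varphi(0)=0$ and $-\varphi''=\Theta(s)$ imply $\varphi(\zeta_i)-\varphi'(\zeta_i)\zeta_i=\Theta(s)$. The remaining terms of $\bar J-R_0(I)$ are $O(snh)$. ∎

**Corollary 1:** For any positive rationals $\rho_0,\rho_1,\rho_2$, there is $c>0$ with the following property. For every sufficiently small fixed $\eta$, it is NP-hard to solve the relay problem on $\mathcal C(\eta)$ with loss at most $c\eta^3$.

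*Proof:* Set $P^{\max}=\bar P$. The optimal rate is at least $\bar J+\lambda\bar P$ in the YES case and at most $\bar J+\lambda\bar P-g$ in the NO case.

For the EE version, take $\Delta_{\rm RN}=\lambda$ and $P_c=n\Delta_{\rm SN}=\bar J/2$. Then

$$E_b=1+\frac{\bar J-J(G)}{R_\Sigma}.$$

Thus $E_b^\star\le1$ in the YES case, whereas every $G$ has $E_b\ge1+g/R_\Sigma$ in the NO case.

By (3), the relative gap is $\Omega_\rho(\eta^3)$ in both versions. For small enough $c$, evaluating a solution of loss at most $c\eta^3$ decides the problem of Fact 1. ∎

The EE argument remains valid when the relay power constraint is removed.

### D. Joint Source and Relay Precoding

Allowing the source to adapt could conceivably close this gap. When the direct link is strong, however, adaptation gains only $O(s^2n)$, whereas the gap is linear in $s$.

**Proposition 8:** Let $\rho_0\ge1$, let the channels be those of an instance of $\mathcal C(\eta)$, and let $J$ and $\lambda$ be as in (17). For all $R$ and $G$,

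$$R_\Sigma(R,G)-P_{\rm SN}(R)-\lambda P_{\rm RN}(R,G)\le\max_{G'}J(G')-n+O(s^2n).\tag{21}$$

The proof is in Appendix E.

**Corollary 2:** For any positive rationals $\rho_1,\rho_2$, there are $c,C>0$ with the following property. For every sufficiently small fixed $\eta$ and every fixed rational $\rho_0\ge C\eta^{-3}$, it is NP-hard to solve the joint problem on $\mathcal C(\eta)$ with loss at most $c\eta^3/(\rho_0\ln\rho_0)$.

*Proof:* Use the channels of Proposition 7 with $P^{\max}=\bar P$. Since $s=\Theta(1/\rho_0)$, a large $C$ makes the error in (21) at most $g/2$. It also ensures $\bar J\ge R_0(I)>n$. Set $\Delta_{\rm SN}=1$, $\Delta_{\rm RN}=\lambda$, $P_c=\bar J-n$ and $\bar R=\bar J+\lambda\bar P=O(n\ln\rho_0)$.

In the YES case, $R=I$ and the precoder of Proposition 7 give $R_\Sigma\ge\bar R$ and $E_b\le1$. In the NO case, (21) gives

$$R_\Sigma\le P_c+P_{\rm SN}+\lambda P_{\rm RN}-g/2 .$$

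Every feasible pair then has $R_\Sigma\le\bar R-g/2$ and $E_b\ge1+g/(2\bar R)$. The claim follows because $g/\bar R=\Omega(\eta^3/(\rho_0\ln\rho_0))$. ∎

## IV. DISCUSSION

### A. Consequences for Earlier Designs

Unless P = NP, the relay search of [1, Algorithm 3] cannot be guaranteed to reach every fixed accuracy in polynomial time. The same holds for alternating optimization from polynomially many deterministically generated starting points.

For unit source covariance, the matrix whose eigenvectors are used in [6, Th. 1] is

$$H_1(I+H_0^\dagger H_0+H_1^\dagger H_1)^{-1}H_1^\dagger=I-\Upsilon^{-1}.$$

That design is therefore (12), and Proposition 4 shows that it is not rate-optimal in general.

An example outside $\mathcal C(\eta)$ allows a quick check. Take $H_0=\operatorname{diag}(7,0)$, $H_1=\operatorname{diag}(10,1)$, $H_2=\operatorname{diag}(1,0)$ and $P^{\max}=4$. Then $\Upsilon=\operatorname{diag}(3,2)$, and (12) adds at most $\ln(113/105)$ to the direct rate. The precoder whose only nonzero entry is $G_{12}=\sqrt2$ adds $\ln(5/3)$.

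### B. Scope of the Lower Bounds

The hard instances lie close to tractable ones. If all $\theta_i$ are equal, the power is linear in $Z$, and Proposition 1 makes the relay problem convex or quasi-convex. Our construction uses only nine distinct values of $\theta_i$, which can be arbitrarily close together.

The bounds concern the worst case as $n$ grows, and their constants are small and not optimized. They do not conflict with the good average performance observed in [1] for $n=4$. Tightness is proved for the relay problem at small $\eta$. For the joint problem, we prove hardness only with a strong direct link, and we give no matching algorithm.

## V. CONCLUSION

On nearly isotropic channels, the worst-case loss of the closed-form relay precoder of [1] can be lowered from order $\eta^2$ to order $\eta^3$ in polynomial time, and no further unless P = NP. Under the same assumption, neither relay precoding nor joint precoding with a direct link admits a polynomial-time approximation scheme, for EE or for rate. We have not determined the exact approximation thresholds for unrestricted channels.

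## APPENDIX

### A. Proof of Proposition 2

The resolvent identity and (4) give $(A^{-1}+Z)^{-1}=(a^{-1}I+Z)^{-1}+O(\eta)$, uniformly in $Z\succeq0$, and likewise for $B$. Hence (8) yields

$$\nabla f(Z)=s(I+aZ)^{-1}(I+bZ)^{-1}+O(s\eta).\tag{22}$$

If $z_i>0$, then (9) gives $\lambda/(s\rho_2)=1/w(z_i)+O(\eta)$. If $z_i=0$, it gives $\lambda/(s\rho_2)\ge1-O(\eta)$. Since $w\ge w(0)=1$, in both cases

$$1/w(z_i)=\min\{1,\lambda/(s\rho_2)\}+O(\eta).$$

Under either hypothesis on $\bar z$, this implies $1/w(z_i)=1/w(\bar z)+O(\eta)$. The function $1/w$ decreases on $[0,\infty)$, with slope at most $-\Omega(1)$ on $[0,3\rho_2+1]$. For small $\eta$, this forces $z_i=\bar z+O(\eta)$. ∎

### B. Proof of Proposition 3

For $\tau\in[0,1]$, put $N_\tau=N+\tau D=(\beta+\tau\sigma)I+X_1+\tau\sigma X_2$. Then

$$f(Z)-f(z_0I)=\ln|I+(N+D)Y|-\ln|I+NY|=\int_0^1\operatorname{tr}\big(DY(I+N_\tau Y)^{-1}\big)d\tau .$$

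By the Neumann series, the integrand equals

$$\sigma\operatorname{tr}\big((I+X_2)(Y-YN_\tau Y+YN_\tau YN_\tau Y)\big)+O(sn\eta^4).$$

With $X_1=X_2=0$, the same computation represents $\sum_i[\varphi(z_i)-\varphi(z_0)]$. We subtract the two traces term by term.

- The linear terms differ by $\operatorname{tr}(X_2Y)$.
- The quadratic terms differ by $-\operatorname{tr}(X_1Y^2)+O(n\eta^2\|X_2\|)$.
- The cubic terms differ by $O(n\eta^4)$.

This proves (11). Integrating the trace of (22) along $Z=zI$, $0\le z\le z_0$, gives $c_0=O(sn\eta)$. ∎

### C. Proof of Proposition 4

*1) Upper Bound:* Take an optimal precoder, of power $p^\star$. By (13), its matrix $Z^\star$ equals $z_0I+Y^\star$ with $Y^\star=O(\eta)$.

For any unitary $V$, choose $\kappa\ge0$ so that $G=\kappa V$ has power $p^\star$. Its matrix $Z=F^\dagger F$ equals $(\rho_2p^\star/n)I+O(\eta)$, and is therefore $z_0I+Y$ with $Y=O(\eta)$. By (7),

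$$p^\star=z_0\sum_i\theta_i^{-1}+\operatorname{tr}(Y)/\rho_2+O(n\eta^2).$$

The same holds for $Y^\star$, so $\operatorname{tr}Y=\operatorname{tr}Y^\star+O(n\eta^2)$. By (11),

$$f(z_0I+Y)=f(z_0I)+\sigma\operatorname{tr}Y+O(sn\eta^2),$$

and likewise for $Y^\star$. The two rates thus differ by $O(sn\eta^2)$. Take $V=I$ or $V=V_2U_\Upsilon^\dagger$, and apply (3).

*2) Lower Bound:* Let $n=2$, $P^{\max}=2$ and $H_2=\sqrt{\rho_2}I$. Use (5) to realize

$$B^{-1}=\frac1b\begin{pmatrix}1+h&0\\0&1-h\end{pmatrix},\qquad\Upsilon=I+\frac sb\begin{pmatrix}1&\delta\\\delta&1\end{pmatrix},\qquad0\le\delta\le h.$$

For a suitable $h=\Theta(\eta)$, the instance lies in $\mathcal C(\eta)$. For every $\delta>0$, structure (12) forces $G^\dagger G$ to have the eigenvectors $(1,\pm1)^T/\sqrt2$. Call this the restricted family.

First let $\delta=0$. If $\rho_2G^\dagger G$ has eigenvalues $b\xi_1,b\xi_2$, the rate is $R_0(I)+\varphi(\xi_1)+\varphi(\xi_2)$. In the restricted family, the power is $(\xi_1+\xi_2)/\rho_2$. Put $\bar R=R_0(I)+2\varphi(\rho_2)$ and $\lambda=\rho_2\varphi'(\rho_2)$. By concavity, feasible members of this family satisfy

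$$R_\Sigma\le\bar R-2\lambda+\lambda P_{\rm RN}\le\bar R .$$

With $\Delta_{\rm RN}=\lambda$ and $P_c+2\Delta_{\rm SN}=\bar R-2\lambda>0$, they also satisfy $E_b\ge1$.

A diagonal $G$ instead has power $((1+h)\xi_1+(1-h)\xi_2)/\rho_2$. Choose

$$\xi_1=\rho_2+\nu h-\nu,\qquad\xi_2=\rho_2+\nu h+\nu,\qquad\nu=h\varphi'(\rho_2)/|\varphi''(\rho_2)|.$$

The power is exactly $2$, so the total consumption is $\bar R$. The rate is

$$\bar R+h^2\varphi'(\rho_2)^2/|\varphi''(\rho_2)|+O(sh^3).$$

The restricted family therefore loses $\Omega_\rho(h^2)$ in both versions. Its feasible set is compact and independent of $\delta$. By continuity, the loss persists for sufficiently small $\delta>0$. ∎

### D. Proof of Proposition 6

All constants in this proof are absolute.

*1) Construction:* Let $d=2m+1$, $k=md$ and $n=8k$. Index $\mathbb C^k=\mathbb C^m\otimes\mathbb C^d$ by pairs $(v,r)$, where $1\le v\le m$ is a vertex and $0\le r<d$. Let $\omega$ be a primitive $d$th root of unity. We use nine *test unitaries*:

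$$I_m\otimes W_1,\ \dots,\ I_m\otimes W_8,\qquad W_0=\operatorname{diag}(\omega^{vr}).$$

Each is block diagonal with respect to $v$.

Define a Hermitian $8\times8$ block matrix $M$ with $k\times k$ blocks. Call the indices $1,\dots,4$ *left* and $5,\dots,8$ *right*.

- For left $i$ and right $j$, set $M_{ij}=I$ if $i=1$ or $j=5$.
- Place the nine test unitaries in the nine remaining left–right blocks.
- Set $M_{12}=A_{\mathcal G}\otimes I_d$, where $A_{\mathcal G}$ is the adjacency matrix.
- Set $M_{ji}=M_{ij}^\dagger$, and let all other blocks be zero.

Then $\|M\|\le4+d_0$, so $\Gamma=I+M/(8+2d_0)$ has its spectrum in $[1/2,3/2]$. Put

$$L=\Gamma^{1/2}\Lambda^{-1}\Gamma^{-1/2},\qquad\Lambda=\operatorname{diag}(I_k,2I_k,\dots,8I_k),$$

so that $\|L\|\le\sqrt3$. Among the $x_i$, let each left value occur $td$ times and each right value $k-td$ times. The remaining $4k$ entries are zero.

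*2) YES Case:* Let $\mathcal S$ be an independent set of size $t$. Column $(j,v,r)$ of $\Gamma^{1/2}$ is an eigenvector of $L$ with eigenvalue $1/j$. Select the columns with $v\in\mathcal S$ for left $j$, and those with $v\notin\mathcal S$ for right $j$. Their numbers match the multiplicities of the $x_i$.

Their Gram matrix is a principal submatrix of $\Gamma$. Its left–right entries vanish because those blocks do not connect different vertices. Its entries from $M_{12}$ vanish because $\mathcal S$ is independent. The selected columns are therefore orthonormal, and completing them to a basis gives $\ell(U)=0$.

*3) NO Case:* Fix a unitary $U$ and let $\ell=\ell(U)$. Write $X\approx X'$ for $\|X-X'\|_F=O(\sqrt\ell)$. This relation survives a bounded number of additions and of multiplications by matrices of bounded spectral norm.

*Step 1: Separating the eigenspaces.* Let $T$ have the columns $\Gamma^{-1/2}u_i$ with $x_i\ne0$, grouped by the value of $x_i$. Then $T^\dagger\Gamma T=I$ and $\|T\|\le\sqrt2$. If $x_i=j$, then

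$$u_i-jLu_i=\Gamma^{1/2}(I-j\Lambda^{-1})\Gamma^{-1/2}u_i,$$

and $|1-j/j'|\ge1/8$ for every other $j'\in\{1,\dots,8\}$.

Let $T_j$ be the submatrix of $T$ in row block $j$ and column group $j$. Let $T'$ retain these eight submatrices and be zero elsewhere. Then $\|T-T'\|_F^2\le128\ell$ and $\|T'\|=\max_j\|T_j\|\le\sqrt2$. Hence $T'^\dagger\Gamma T'\approx I$. Block by block,

$$T_j^\dagger T_j\approx I,\qquad T_i^\dagger M_{ij}T_j\approx0\quad(i\ne j).\tag{23}$$

*Step 2: Commutation.* Put $Q_j=T_jT_j^\dagger$. For left $i$ and right $j$, the matrix $\Xi=[T_i,\ M_{ij}T_j]$ is square, and (23) gives $\Xi^\dagger\Xi\approx I$. Since $\Xi\Xi^\dagger$ has the same eigenvalues,

$$Q_i+M_{ij}Q_jM_{ij}^\dagger\approx I.$$

Taking $i=1$ shows that $Q_j\approx I-Q_1$ for all right $j$. Taking $j=5$ then shows that $Q_i\approx Q_1$ for all left $i$. The other nine pairs give $WQ_1W^\dagger\approx Q_1$ for every test unitary $W$.

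*Step 3: Extracting a vertex set.* Fact 2 implies, for every $d\times d$ matrix $X$,

$$\Big(1-\tfrac{5\sqrt2}8\Big)\Big\|X-\tfrac{\operatorname{tr}X}dI\Big\|_F\le\Big\|X-\tfrac18\sum_lW_lXW_l^\dagger\Big\|_F .$$

Apply this to each $d\times d$ block of $Q_1$ and sum the squares. By Step 2, $Q_1\approx\bar Q\otimes I_d$, where $\bar Q$ is the Hermitian matrix of normalized block traces. The ninth test unitary then gives

$$2d\sum_{v\ne v'}|\bar Q_{vv'}|^2=\big\|W_0(\bar Q\otimes I_d)W_0^\dagger-\bar Q\otimes I_d\big\|_F^2=O(\ell).$$

Thus $Q_1\approx\operatorname{diag}(p_v)\otimes I_d$, where $p_v=\bar Q_{vv}\in[0,2]$.

By (23), $Q_1^2\approx Q_1$, so $d\sum_v(p_v^2-p_v)^2=O(\ell)$. The distance from a real number $p$ to $\{0,1\}$ is at most $2|p^2-p|$. With $\mathcal S=\{v:p_v\ge1/2\}$, we obtain

$$Q_1\approx\Pi:=\operatorname{diag}(\mathbf 1_{\mathcal S})\otimes I_d .$$

*Step 4: Counting.* Let $e(\mathcal S)$ be the number of edges inside $\mathcal S$. By (23), $\Pi M_{12}\Pi\approx Q_1M_{12}Q_2\approx0$. Therefore

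$$2d\,e(\mathcal S)=\|\Pi M_{12}\Pi\|_F^2=O(\ell).$$

Also $T_1^\dagger\Pi T_1\approx(T_1^\dagger T_1)^2\approx I_{td}$. The first of these matrices has rank at most $d\,\#\mathcal S$, so $d(t-\#\mathcal S)\le O(\ell)$.

Deleting one endpoint of each edge inside $\mathcal S$ leaves an independent set. Hence

$$t-\gamma_0m\ge\alpha(\mathcal G)\ge\#\mathcal S-e(\mathcal S)\ge t-O(\ell/d).$$

It follows that $\ell=\Omega(md)=\Omega(n)$. ∎

### E. Proof of Proposition 8

Let $E=(H_0^\dagger H_0)^{-1}=O(s)$. For every $R$, we have $R(I+R^\dagger E^{-1}R)^{-1}R^\dagger\preceq E$. Moreover, $E-(I+E^{-1})^{-1}=E^2(I+E)^{-1}$. Therefore

$$\Upsilon(R)\preceq I+H_1EH_1^\dagger\preceq\Upsilon(I)+O(s^2)I.\tag{24}$$

Fix $R$. It suffices to treat a $G$ that maximizes the left side of (21). One exists because the rate is bounded in $G$ and the power is coercive.

*1) The Maximizer Has Bounded Norm:* Write $\Upsilon=\Upsilon(R)$ and $\Sigma=I+H_1RR^\dagger H_1^\dagger$. Stationarity with respect to $K=H_2G$ reads

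$$(I+K\Upsilon K^\dagger)^{-1}K\Upsilon-(I+KK^\dagger)^{-1}K=\lambda(H_2H_2^\dagger)^{-1}K\Sigma .$$

Multiplying on the right by $K^\dagger$ gives

$$(I+KK^\dagger)^{-1}-(I+K\Upsilon K^\dagger)^{-1}=\lambda(H_2H_2^\dagger)^{-1}K\Sigma K^\dagger .$$

Since $I+KK^\dagger\preceq I+K\Upsilon K^\dagger\preceq\|\Upsilon\|(I+KK^\dagger)$, the left side has norm at most $\|\Upsilon\|-1=O(s)$. As $\lambda=\Theta(s)$ and $\Sigma\succeq I$, we conclude that $G=O(1)$.

*2) Comparison with $R=I$:* Let $\mu_i>0$ be the eigenvalues of $RR^\dagger+E$, so that $P_{\rm SN}(R)=\sum_i\mu_i-\operatorname{tr}E$. We compare $(R,G)$ with $(I,G)$ in three respects.

- By (2) and (24), the relayed rate $R_\Sigma-R_0$ at $R$ exceeds that at $I$ by at most $O(s^2n)$.
- The direct rates satisfy
$$R_0(R)-R_0(I)=\sum_i\ln\mu_i-\ln|I+E|=\sum_i\ln\mu_i-\operatorname{tr}E+O(s^2n).$$
- Because $I-RR^\dagger\preceq[I-RR^\dagger-E]_++E$ and $G=O(1)$,
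$$\lambda\big(P_{\rm RN}(I,G)-P_{\rm RN}(R,G)\big)=\lambda\operatorname{tr}\big(H_1^\dagger G^\dagger GH_1(I-RR^\dagger)\big)\le O(s)\sum_i[1-\mu_i]_++O(s^2n).$$

When these are added, the terms $\operatorname{tr}E$ cancel. The left side of (21) therefore exceeds $J(G)-n$ by at most

$$\sum_i\big(\ln\mu_i-\mu_i+1+O(s)[1-\mu_i]_+\big)+O(s^2n).$$

Since $\ln\mu-\mu+1\le-[1-\mu]_+^2/2$ for all $\mu>0$, each summand is at most $O(s^2)$. ∎
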